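\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}^n}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}

\title{Resolvents of Equilibrium Problems in Hyperbolic Space Are Proximal Maps up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bento, Cruz Neto and Melo defined the resolvent of an equilibrium problem on a Hadamard manifold by means of Busemann functions. We ask how far this resolvent can be from the proximal map of a convex function. In the Euclidean plane there is no bound. We prove that, in hyperbolic space of curvature $-\kappa$, every monotone equilibrium problem admits a convex function whose proximal maps are within $C/\sqrt{\kappa}$ of its resolvents, at all points and for all values of the parameter. The constant $C$ is absolute and the order $1/\sqrt\kappa$ is optimal. The proof rests on a version of Rockafellar's integration theorem that needs no cyclic monotonicity. In pinched negative curvature we obtain an error that is logarithmic in the length of the step, and we show that any sublinear error bound forces the manifold to be Gromov hyperbolic.
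\end{abstract}
{\bf Keywords}: Equilibrium problem; Busemann function; proximal map; monotone vector field; Hadamard manifold\\
{\bf Subclass}: 47H05; 52A55; 90C33

\section{Introduction}
This paper compares equilibrium problems with convex minimization problems through their resolvents. Let $\Omega$ be a closed convex subset of a Hadamard manifold $M$, and let $F:\Omega\times\Omega\to\R$ be a monotone bifunction which is convex in its second variable. The resolvent of $F$ was studied in Hilbert spaces by Combettes and Hirstoaga \cite{CH} and carried to Hadamard manifolds by Colao et al.\ \cite{Colao}; see also \cite{LWLY}. In order to have a convex regularizing term, Bento, Cruz Neto and Melo \cite{BCM} proposed the definition
\begin{equation}\label{resolvent}
J^F_\lambda(x):=\{z\in\Omega:\ \lambda F(z,y)+d(z,x)\,b_{\gamma_{z,x}}(y)\geq 0\ \text{ for all } y\in\Omega\},
\end{equation}
where $b_{\gamma_{z,x}}$ is the Busemann function of the ray from $z$ through $x$. For $F(z,y)=f(y)-f(z)$ this is the proximal map $\prox_{\lambda f}$. How far from a proximal map can \eqref{resolvent} be in general?

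In the Euclidean plane it can be arbitrarily far. For $F(z,y)=z_1y_2-z_2y_1$ one has $J_1^F(x)=x/(1+i)$ in complex notation, and the tangential component of this field on the circle $|x|=r$ is $-r/2$. A proximal map is a gradient \cite{Moreau}, so it differs from $J_1^F$ by at least $r/2$ somewhere on that circle. The obstruction was identified by Rockafellar \cite{Rock}: a monotone set is contained in a subdifferential exactly when it is cyclically monotone.

Our main result is that in hyperbolic space this obstruction is confined to the scale of the curvature. If $M$ has constant curvature $-\kappa<0$, then for every $F$ there is a convex function $f$ with
\begin{equation}\label{main}
d\big(J_\lambda^F(x),\prox_{\lambda f}(x)\big)\leq C/\sqrt\kappa,\qquad x\in M,\quad \lambda>0;
\end{equation}
see Theorem~\ref{thm:resolvent}. The constant does not depend on $F$, on $\Omega$ or on the dimension.

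The form of \eqref{resolvent} suggests how to proceed. It describes the vector $\lambda^{-1}\exp_z^{-1}x$ by its length and its point at infinity, and these two data keep their meaning when the base point is moved. We show in Theorem~\ref{thm:monotone} that every monotone set of tangent vectors becomes part of a subdifferential after each base point is moved by a bounded amount, with lengths and points at infinity kept \emph{exactly}. Two further results concern variable curvature:
\begin{itemize}
\item[a)] if the curvature lies between $-b^2$ and $-1$ and the problem has a solution, then \eqref{main} holds with right-hand side $\log(1+d(x,J^F_\lambda(x)))+C(b)$; see Theorem~\ref{thm:pinched};
\item[b)] the order $1/\sqrt\kappa$ in \eqref{main} is optimal, and a bound which is sublinear in $d(x,J^F_\lambda(x))$ is possible only if $M$ is Gromov hyperbolic; see Corollary~\ref{cor:converse}.
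\end{itemize}

We have not found this question in the literature. Recent work on resolvents in curved spaces concerns their nonexpansiveness and the convergence of algorithms; see, for example, \cite{CKK,CK,SGR}. Exact representations of general monotone operators, such as those of Krauss \cite{Krauss} and, on manifolds, of Ghoussoub and Moameni \cite{GM}, use functions of two variables. The closest work in spirit is that of Ohta \cite{Ohta}, who shows that the proximal map of a given convex function on a Gromov hyperbolic space satisfies estimates similar to those in a tree. Here the convex function has to be constructed. For this we borrow three tools: conjugation with respect to Busemann functions \cite{BCM2,Hirai}, the description of a hypersurface by its tangent horospheres, which goes back to C.~L. Epstein (see \cite{EGM}), and the regularization of Lasry and Lions \cite{LL}.

Section~\ref{sec2} fixes the notation and proves a comparison lemma for monotone vectors and an interpolation lemma. Section~\ref{sec3} constructs the convex function. Section~\ref{sec4} contains the results on equilibrium problems.

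\section{Preliminaries}\label{sec2}
We first recall some facts on Hadamard manifolds and on the hyperboloid model, and then prove the lemmas on which the construction depends. General references are \cite{Bacak,BH}.

\subsection{Notation and terminology}
Throughout, $M$ is a Hadamard manifold of dimension $n\geq2$ and $[x,y]$ is the geodesic segment from $x$ to $y$. The letter $C$ denotes absolute constants, which may change from line to line. A set $A\subset TM$ is \emph{monotone} if
\[
\langle v,\exp_z^{-1}z'\rangle+\langle v',\exp_{z'}^{-1}z\rangle\leq0,\qquad (z,v),(z',v')\in A.
\]
We write $\Gamma_0(M)$ for the set of proper, lower semicontinuous, convex functions $f:M\to(-\infty,+\infty]$. The subdifferential $\partial f$ is the set of $(y,w)\in TM$ such that $f\geq f(y)+\langle w,\exp_y^{-1}(\cdot)\rangle$. It is closed and monotone. The point $\prox_{\lambda f}(x)$ is the unique minimizer of $\lambda f+\frac12d(\cdot,x)^2$. The map $\prox_{\lambda f}$ is nonexpansive, and
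\begin{equation}\label{prox}
y=\prox_{\lambda f}(x)\iff (y,\lambda^{-1}\exp_y^{-1}x)\in\partial f;
\end{equation}
see \cite[Propositions 3.8 and 4.3]{CKK}.

We realize the space $\Hn$ of curvature $-1$ as $\{z\in\R\times\R^n:\langle z,z\rangle=-1,\ z_0>0\}$, where $\langle z,y\rangle=-z_0y_0+z_1y_1+\dots+z_ny_n$. A dot denotes the Euclidean product of $\R^n$, and $S$ is its unit sphere. Let $p=(1,0)$. For $\xi\in S$ put
\[
\gamma_\xi(R)=(\cosh R,\ \xi\sinh R),\qquad \beta_\xi(z)=-\log\big(-\langle z,(1,\xi)\rangle\big).
\]
Then $-\beta_\xi$ is the Busemann function of $\gamma_\xi$. Thus $\beta_\xi$ is concave and $1$-Lipschitz, and $\beta_\xi(p)=0$.

Let $v=s\nu\in T_z\Hn$, with $s>0$ and $\|\nu\|=1$. The vector $z+\nu$ is null, so
\[
z+\nu=e^R(1,\xi)
\]
for some $\xi\in S$ and $R\in\R$. Here $\xi$ is the point at infinity of the ray $\exp_z(tv)$, $R=\beta_\xi(z)$ and $\nu=\grad\beta_\xi(z)$. We call $(\xi,R,s)$ the \emph{coordinates} of $v$. We say that $v$ is \emph{outward} if $\langle v,\exp_z^{-1}p\rangle\leq0$, which is equivalent to $\nu_0\geq0$.

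\begin{lemma}\label{lem:outward}
If $v\in T_z\Hn$ is outward with coordinates $(\xi,R,s)$, then $R\geq0$, $d(p,z)\leq R+\log2$ and $d(z,\gamma_\xi(R))\leq1$.
\end{lemma}
\begin{proof}
The first two assertions follow from $e^R=z_0+\nu_0\geq z_0=\cosh d(p,z)$. Since $\gamma_\xi(R)=(1,\xi)\sinh R+e^{-R}p$, we have
\[
\cosh d(z,\gamma_\xi(R))=e^{-R}\sinh R+e^{-R}z_0\leq 3/2<\cosh1.\qedhere
\]
\end{proof}

\subsection{Tools from convex analysis}
The first lemma allows us to assume that all the vectors under consideration are outward. Its proof is the classical argument for finite monotone sets in linear spaces, which goes back to Minty \cite{Minty}, read in the hyperboloid.

\begin{lemma}\label{lem:base}
If $\{(z_i,v_i)\}\subset T\Hn$ is finite and monotone, there is a point $o\in\Hn$ with $\langle v_i,\exp_{z_i}^{-1}o\rangle\leq0$ for all $i$.
\end{lemma}
\begin{proof}
The number $\langle v_i,\exp^{-1}_{z_i}y\rangle$ equals $\langle v_i,y\rangle\, d/\sinh d$, where $d=d(z_i,y)$. Hence the matrix $a_{ij}=\langle v_i,z_j\rangle$ satisfies $a_{ij}+a_{ji}\leq0$. For $\alpha$ in the standard simplex we get $\sum_i\alpha_i(a\alpha)_i\leq0$, so $(a\alpha)_i\leq0$ for some $i$ with $\alpha_i>0$. By the KKM lemma, there is an $\alpha$ with $(a\alpha)_i\leq0$ for all $i$. Take for $o$ the positive multiple of $\sum_j\alpha_jz_j$ that lies in $\Hn$.
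\end{proof}

The next lemma says that the lengths of monotone vectors increase as we move away from $p$, up to an error which is \emph{quadratic} in the distance between their points at infinity.

\begin{lemma}\label{lem:compare}
Let $\{(z,v),(z',v')\}$ be a monotone set of outward vectors with coordinates $(\xi,R,s)$ and $(\xi',R',s')$. If $R'\geq R+2$, then
\[
s'\geq s\,\big(1-4e^{2R}|\xi-\xi'|^2\big).
\]
\end{lemma}
\begin{proof}
Put $\delta=e^R|\xi-\xi'|$. We may assume that $\delta\leq1/2$ and $s'<s$. By Lemma~\ref{lem:outward}, $\beta_{\xi'}(z)\leq R+\log2$. Let $\omega$ be the angle at $z$ between $\xi$ and $\xi'$. The two unit vectors forming this angle differ by $e^R(1,\xi)-e^{\beta_{\xi'}(z)}(1,\xi')$. Therefore
\[
4\sin^2(\omega/2)=e^{R+\beta_{\xi'}(z)}|\xi-\xi'|^2\leq2\delta^2,
\]
and in particular $\omega<0.73$.

Consider the geodesic from $z$ to $z'$, of length $\ell$. Let $\alpha$ and $\alpha_1$ be the angles that its velocity makes at $z$ with $\xi$ and $\xi'$, and let $\alpha'$ be the angle that its velocity makes at $z'$ with $\xi'$. Hyperbolic trigonometry gives
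\[
\tan\frac{\alpha'}2=e^{\ell}\tan\frac{\alpha_1}2,\qquad
\cosh\ell-\cos\alpha_1\sinh\ell=e^{\beta_{\xi'}(z)-R'}\leq2e^{-2}.
\]
The second relation forces $\cos\alpha_1>0$, and its left side is at least $\max\{e^{-\ell},\sin\alpha_1\}$. So $e^{-\ell}<0.28$, $\alpha_1<0.28$ and $\alpha\leq\alpha_1+\omega<\pi/2$.

Monotonicity reads $s\cos\alpha\leq s'\cos\alpha'$. As $s'<s$, this gives $\alpha'<\alpha$, whence $\alpha_1\leq2e^{-\ell}\tan(\alpha/2)\leq\alpha/2$. It follows that $\alpha\leq2\omega$, and
\[
s'\geq s\cos2\omega\geq s\,\big(1-8\sin^2(\omega/2)\big)\geq s(1-4\delta^2).\qedhere
\]
\end{proof}

A quadratic error is what is needed to interpolate by functions with Lipschitz gradient. For a bounded function $g:\R^n\to\R$ and $t>0$, let
\[
Q_tg(\zeta)=\sup_{\zeta'}\Big(g(\zeta')-\frac{|\zeta-\zeta'|^2}{2t}\Big),\qquad
\mathcal L_tg(\zeta)=\inf_{\zeta'}\Big(Q_{2t}g(\zeta')+\frac{|\zeta-\zeta'|^2}{2t}\Big).
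\]
The operators $Q_t$ commute with maxima and satisfy $Q_tQ_{t'}=Q_{t+t'}$. From this and the definitions,
\begin{equation}\label{LL}
g\leq Q_tg\leq\mathcal L_tg\leq Q_{2t}g\leq\sup g.
\end{equation}
By the theorem of Lasry and Lions \cite{LL}, $\mathcal L_tg$ is differentiable and its gradient is $1/t$-Lipschitz.

For functions of $(\zeta,R)\in\R^n\times\R$, the symbol $\nabla$ denotes the gradient in $\zeta$.

\begin{definition}
A continuous function $u:\R^n\times\R\to[0,1]$ is \emph{regular} if it vanishes for $R\leq-5$ and, on each slab $\R^n\times[m-1,m]$ with $m\in\mathbb Z$, it is of class $C^1$ and satisfies
\begin{equation}\label{regular}
0\leq\partial_Ru\leq C,\qquad |\nabla u|^2\leq Ce^{2R}\,\partial_Ru,\qquad \mathrm{Lip}\big(\nabla u(\cdot,R)\big)\leq Ce^{2R}.
\end{equation}
\end{definition}
Whenever we call a function regular, the constant in \eqref{regular} is absolute. Note that \eqref{regular} implies $|\nabla u|\leq Ce^R$.

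\begin{lemma}\label{lem:interp}
Consider finitely many triples $(\xi_i,R_i,c_i)\in S\times[0,\infty)\times[0,1]$ such that $c_j\geq c_i-8e^{2R_i}|\xi_i-\xi_j|^2$ whenever $R_j\geq R_i+2$. Then there is a regular function $u$ such that:
\begin{itemize}
\item[(a)] $u(\xi_j,R_j-3)\leq c_j\leq u(\xi_j,R_j+1)$ for all $j$;
\item[(b)] if $u(\zeta,R)>0$, there is an $i$ with $R_i\leq R+1$ and $8e^{2R_i}|\zeta-\xi_i|^2<c_i$.
\end{itemize}
\end{lemma}
\begin{proof}
For an integer $m\geq0$, let $t_m=e^{-2m}/40$. Let $g_m(\zeta)$ be the largest $c_i$ with $\xi_i=\zeta$ and $R_i\leq m$, or $0$ if there is none. Put $\phi_m=0$ for $m<0$ and
\[
\phi_m=\mathcal L_{t_m}\max\{\phi_{m-1},g_m\},\qquad m\geq0.
\]
Define $u(\cdot,m)=\phi_m$ and interpolate linearly in $R$. By \eqref{LL}, $\max\{\phi_{m-1},g_m\}\leq\phi_m\leq1$. This gives $0\leq\partial_Ru\leq1$ and the second inequality in (a). Since $\sum_{m\geq R_i}2t_m\leq e^{-2R_i}/16$, induction with the upper bound $\mathcal L_t\leq Q_{2t}$ yields
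\[
\phi_m(\zeta)\leq\max\Big\{0,\ \max_{R_i\leq m}\big(c_i-8e^{2R_i}|\zeta-\xi_i|^2\big)\Big\}.
\]
This proves (b) and, by the hypothesis, the first inequality in (a).

The gradients of $\phi_{m-1}$ and $\phi_m$ are $1/t_m$-Lipschitz, which is the last condition in \eqref{regular}. Moreover, \eqref{LL} gives
\[
\phi_m(\zeta')\geq\phi_{m-1}(\zeta'')-|\zeta'-\zeta''|^2/(2t_m).
\]
Apply this to $(\zeta',\zeta'')=(\zeta,\zeta+h)$ and to $(\zeta',\zeta'')=(\zeta-h,\zeta)$. For $l=m-1$ and $l=m$, respectively, we obtain
\[
\phi_m(\zeta)-\phi_{m-1}(\zeta)\geq\nabla\phi_l(\zeta)\cdot h-|h|^2/t_m.
\]
Maximizing over $h$ gives $|\nabla\phi_l|^2\leq4(\phi_m-\phi_{m-1})/t_m$, and the second condition in \eqref{regular} follows.
\end{proof}

\section{Monotone sets and subdifferentials}\label{sec3}
The purpose of this section is to prove the following substitute for Rockafellar's theorem.

\begin{theorem}\label{thm:monotone}
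There is an absolute constant $C_0$ with the following property. For every monotone set $A\subset T\Hn$ there is $f\in\Gamma_0(\Hn)$ such that each $(z,v)\in A$ admits a pair $(y,w)\in\partial f$ with
\begin{equation}\label{rays}
d\big(\exp_z(tv),\exp_y(tw)\big)\leq C_0,\qquad t\geq0.
\end{equation}
\end{theorem}
For $v\neq0$, condition \eqref{rays} says that $d(z,y)\leq C_0$ and that $v$ and $w$ have the same length and the same point at infinity. In the next two subsections $A$ is a finite monotone set of nonzero outward vectors, with coordinates $(\xi_i,R_i,s_i)$.

\subsection{A potential on horoballs}
We first construct a function $\Psi(\xi,R)$ which will be, essentially, the minimum of $f$ on the horoball $\{\beta_\xi\geq R\}$, up to a fixed shift in $R$.

\begin{proposition}\label{prop:Psi}
There is a $C^1$ function $\Psi:\R^n\times\R\to[0,\infty)$, vanishing for $R\leq-5$, such that $\sigma:=\partial_R\Psi$ is nondecreasing in $R$ and, with
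\[
\mathcal E:=\Psi(\zeta+h,R+\rho)-\Psi(\zeta,R)-\nabla\Psi(\zeta,R)\cdot h-\sigma(\zeta,R)\rho,
\]
the following hold:
\begin{itemize}
\item[(a)] $\sigma(\xi_j,R_j-7)\leq s_j\leq\sigma(\xi_j,R_j+1)$ for all $j$;
\item[(b)] $|\nabla\Psi|\leq Ce^R\sigma$;
\item[(c)] $\mathcal E\geq-C\sigma(\zeta,R)\,e^{2R}|h|^2-o(|h|^2+\rho^2)$ as $(h,\rho)\to0$, for each $(\zeta,R)$;
\item[(d)] $\mathcal E\leq C\sigma(\zeta,R+3)\,(e^{2R}|h|^2+\rho^2)$ if $e^R|h|\leq10^{-3}$ and $|\rho|\leq1$.
\end{itemize}
\end{proposition}
\begin{proof}
We split the lengths into dyadic levels. For $k\in\mathbb Z$ let $c_k(s)=\min\{1,(2^{-k}s-1)_+\}$, so that $\sum_k2^kc_k(s)=s$. If $R_j\geq R_i+2$, Lemma~\ref{lem:compare} implies
\[
s_j\geq\min\{s_i,2^{k+1}\}-2^{k+3}e^{2R_i}|\xi_i-\xi_j|^2.
\]
Since $c_k$ is nondecreasing and $2^{-k}$-Lipschitz, Lemma~\ref{lem:interp} applies to the triples $(\xi_i,R_i,c_k(s_i))$. Let $u_k$ be the function constructed there.

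The lengths $s_i$ may grow arbitrarily fast, so we modify $u_k$ to ensure that level $k-3$ is full wherever $u_k$ is positive. Put
\[
\eta_k(\zeta)=\max_{s_i>2^{k+3}}\big(0.4\,e^{-R_i}-|\zeta-\xi_i|\big)_+,\qquad q_k=\mathcal L_{1/8}(\eta_k^2),
\]
with $\eta_k=0$ if there is no such $i$. The function $\eta_k$ is $1$-Lipschitz and $\eta_k\leq\eta_{k-3}$. By \eqref{LL}, $\eta_k^2\leq q_k\leq2\eta_k^2$. As $q_k\geq0$ has an $8$-Lipschitz gradient, $|\nabla q_k|^2\leq16q_k$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, and define
\[
\chi_k(\zeta,R)=\chi\big(10^4e^{2R}q_k(\zeta)\big),\qquad w_k=1-(1-u_k)(1-\chi_k).
\]
From these definitions and Lemma~\ref{lem:interp}(b),
\begin{equation}\label{implications}
\begin{gathered}
\eta_k\geq\frac{e^{-R}}{100}\ \Rightarrow\ \chi_k=1,\qquad\qquad
\chi_k>0\ \Rightarrow\ \eta_k>\frac{e^{-R}}{200},\\
u_k>0\ \Rightarrow\ \eta_{k-3}\geq\frac{e^{-R}}{100}.
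\end{gathered}
\end{equation}
In particular $\chi_k=0$ for $R\leq-5$. Where the derivative $\chi'=\chi'(10^4e^{2R}q_k)$ is nonzero, $q_k$ is comparable to $e^{-2R}$. There we have $|\nabla q_k|\leq Ce^{-R}$, $|\nabla\chi_k|\leq Ce^R\chi'$ and $\chi'\leq\partial_R\chi_k\leq2\chi'$. Hence $\chi_k$ is regular. So is $w_k$, by the product rule and the inequality
\[
|\nabla w_k|^2\leq2(1-\chi_k)|\nabla u_k|^2+2(1-u_k)|\nabla\chi_k|^2\leq Ce^{2R}\partial_Rw_k.
\]
We set
\[
W_k(\zeta,R)=\int_{-\infty}^Rw_k(\zeta,r)\,dr,\qquad \Psi=\sum_k2^kW_k,\qquad\text{so that}\quad\sigma=\sum_k2^kw_k.
\]
The functions $w_k$ vanish for large $k$ and do not depend on $k$ when $k$ is very negative. Thus $\Psi$ is a finite linear combination of $C^1$ functions.

Let us prove (a). It suffices to show that $w_k(\xi_j,R_j-7)\leq c_k(s_j)\leq w_k(\xi_j,R_j+1)$ for all $k$. This follows from Lemma~\ref{lem:interp}(a), except for the first inequality when $\chi_k(\xi_j,R_j-7)>0$. In that case \eqref{implications} provides an $i$ with $s_i>2^{k+3}$, $e^{R_i}|\xi_i-\xi_j|<0.4$ and $R_i<R_j-7+\log80<R_j-2$. Lemma~\ref{lem:compare} gives $s_j\geq0.36\,s_i>2^{k+1}$, so $c_k(s_j)=1$, as required.

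For the other items, let $\mathcal E_k$ be the remainder $\mathcal E$ formed with $W_k$ in place of $\Psi$. By integration of \eqref{regular}, $\nabla W_k(\cdot,R)$ is bounded by $Ce^R$ and is $Ce^{2R}$-Lipschitz. Hence
\begin{equation}\label{remainder}
\Big|\mathcal E_k-\int_0^\rho\big(w_k(\zeta+h,R+r)-w_k(\zeta,R)\big)\,dr\Big|\leq Ce^{2R}|h|^2.
\end{equation}

To prove (b) and (c), fix $(\zeta,R)$ and consider first the levels with $u_k(\zeta,R)>0$. For these $w_{k-3}(\zeta,R)=1$ by \eqref{implications}, so their weights $2^k$ add up to at most $16\sigma(\zeta,R)$. The integral in \eqref{remainder} equals
\[
\rho\,\nabla w_k\cdot h+\tfrac12\rho^2\,\partial_Rw_k+o(|h|^2+\rho^2),
\]
where $\partial_Rw_k$ is the one-sided derivative on the side of $\rho$. By the second condition in \eqref{regular}, the first two terms add up to at least $-Ce^{2R}|h|^2$. So the total contribution of these levels obeys (b) and (c).

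Now let $u_k(\zeta,R)=0$. If $\chi_k(\zeta,R)=0$, then $W_k$ attains its minimum value $0$ at $(\zeta,R)$, so $\nabla W_k=0$ there and $\mathcal E_k\geq0$. Otherwise $q_k(\zeta)\geq e^{-2R}/C$. Since $w_k\geq\chi_k$, near $(\zeta,R)$ we have
\[
W_k\geq X\big(R+\tfrac12\log q_k\big),\qquad X(t):=\int_{-\infty}^t\chi(10^4e^{2r})\,dr,
\]
with equality at $(\zeta,R)$. The convexity of $X$ gives
\[
W_k(\zeta+h,R+\rho)\geq W_k(\zeta,R)+w_k(\zeta,R)\Big(\rho+\frac12\log\frac{q_k(\zeta+h)}{q_k(\zeta)}\Big)
\]
for small $h$. Near $\zeta$, the gradient of $\log q_k$ is bounded by $Ce^R$ and is $Ce^{2R}$-Lipschitz. Therefore $|\nabla W_k|\leq Ce^Rw_k$ and $\mathcal E_k\geq-Cw_ke^{2R}|h|^2$ at $(\zeta,R)$. Summing with the weights $2^k$ completes the proof of (b) and (c).

Finally, \eqref{regular} and \eqref{remainder} give $|\mathcal E_k|\leq C(e^{2R}|h|^2+\rho^2)$ for $|\rho|\leq1$. In the range of (d) we have $\mathcal E_k=0$, unless $w_k(\zeta',R')>0$ at some point with $e^R|\zeta'-\zeta|\leq10^{-3}$ and $R'\leq R+1$. In that case \eqref{implications} gives
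\[
\eta_{k-3}(\zeta)\geq\frac{e^{-R-1}}{200}-\frac{e^{-R}}{1000}\geq\frac{e^{-R-3}}{100}.
\]
Then $w_{k-3}(\zeta,R+3)=1$ and $2^k\leq8\sigma(\zeta,R+3)$. Summing over these levels proves (d).
\end{proof}

\subsection{The convex function}
Let $L\geq14$ and $\varepsilon=e^{-L}$. The constants $C$ do not depend on $L$, and we fix $L$ to be an absolute constant large enough for the two lemmas below. Define the continuous function
\begin{equation}\label{deff}
f(y)=\max_{\xi\in S}\Psi\big(\xi,\beta_\xi(y)-L\big),\qquad y\in\Hn.
\end{equation}
Note that $f\geq0=f(p)$.

Both lemmas use the following notation. Fix $\xi\in S$ and $R\geq1-L$. Put $E=e^{R+L}$ and, for $\xi'\in S$, put $\Delta=E(\xi'-\xi)$, so that $e^R|\xi'-\xi|=\varepsilon|\Delta|$. For $\theta\perp\xi$ and $\mu\in\R$, the vector $Y(\theta,\mu)=(E^{-1}+2\mu E,\ 2\mu E\xi-\theta)$ satisfies
\begin{equation}\label{Y}
-\langle Y,E(1,\xi')\rangle=1+\theta\cdot\Delta+\mu|\Delta|^2,\qquad\langle Y,Y\rangle=|\theta|^2-4\mu-E^{-2}.
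\end{equation}
If $\sigma=\sigma(\xi,R)>0$, let $\theta_*$ be the component of $\nabla\Psi(\xi,R)/(\sigma E)$ orthogonal to $\xi$. In this case $R>-5$. Since $\xi\cdot(\xi'-\xi)=-|\xi'-\xi|^2/2$, Proposition~\ref{prop:Psi}(b) gives
\begin{equation}\label{theta}
|\theta_*|\leq C\varepsilon,\qquad\big|\nabla\Psi(\xi,R)\cdot(\xi'-\xi)-\sigma\,\theta_*\cdot\Delta\big|\leq C\sigma\varepsilon^2|\Delta|^2.
\end{equation}

\begin{lemma}\label{lem:convex}
The function $f$ is convex.
\end{lemma}
\begin{proof}
We show that, up to an error of higher order, $f$ is supported from below at each point by a multiple of the distance to a hyperplane plus a constant. On the future null cone define $\Phi(e^{R+L}(1,\xi))=\Psi(\xi,R)$. Then $f(y)$ is the maximum of $\Phi$ on the sphere $S_y=\{y+\nu:\nu\in T_y\Hn,\ \|\nu\|=1\}$.

Fix $z$ with $f(z)>0$, and let $N=E(1,\xi)$, $E=e^{R+L}$, be a maximizer on $S_z$. Then $\sigma=\sigma(\xi,R)>0$ and $E\geq e^{L-5}$. Let $Y=Y(\theta_*,-1/8)$ and $\Lambda=-\langle Y,\cdot\rangle$. By \eqref{Y} and \eqref{theta}, $\langle Y,Y\rangle=a^2$ with $0<a<1$. For $N'=e^\rho E(1,\xi')$ near $N$, \eqref{Y} also gives $\log\Lambda(N')\leq\rho+\theta_*\cdot\Delta-|\Delta|^2/8$. Since $C\varepsilon^2\leq1/8$, Proposition~\ref{prop:Psi}(c) and \eqref{theta} yield
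\begin{equation}\label{support}
\Phi(N')\geq\Phi(N)+\sigma\log\Lambda(N')-o(|N'-N|^2).
\end{equation}

On each sphere $S_y$, the linear function $\Lambda$ has exactly two critical points, with values $\Lambda(y)\pm(\Lambda(y)^2+a^2)^{1/2}$. The maximum point $N(y)$ depends smoothly on $y$. As $N$ maximizes $\Phi$ on $S_z$, \eqref{support} shows that $N$ is a critical point of $\Lambda$ on $S_z$. Because $\Lambda(N)=1>a$, we conclude that $N=N(z)$ and $\Lambda(z)>0$. Hence, near $z$, the function
\[
g(y):=\log\Lambda(N(y))=\log a+\operatorname{arsinh}\big(\Lambda(y)/a\big)
\]
is a constant plus the distance to the totally geodesic hyperplane $\{\Lambda=0\}$, and so it is convex. We have $g(z)=0$ and, by \eqref{support},
\[
f(y)\geq\Phi(N(y))\geq f(z)+\sigma g(y)-o\big(d(y,z)^2\big).
\]
Consequently, for every geodesic $\gamma$ with $\gamma(0)=z$,
\[
\liminf_{t\to0}\ t^{-2}\big(f(\gamma(t))+f(\gamma(-t))-2f(z)\big)\geq0.
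\]
This is also true when $f(z)=0$, since $f\geq0$. A continuous function of one variable whose lower symmetric second derivative is everywhere nonnegative is convex, and the lemma follows.
\end{proof}

For $\xi\in S$ and $R\in\R$ let
\[
m_\xi(R)=\inf\{f(y):\beta_\xi(y)\geq R+L\}.
\]
This is a finite convex function of $R$, because $f$ is convex and $\beta_\xi$ is concave.

\begin{lemma}\label{lem:horoball}
Let $\xi\in S$ and $R\geq1-L$. Then:
\begin{itemize}
\item[(a)] $\Psi(\xi,R)\leq m_\xi(R)\leq\Psi(\xi,R+1)$;
\item[(b)] if $0<\sigma(\xi,R+3)\leq2\sigma(\xi,R)$, then $m_\xi(R)=\Psi(\xi,R)$;
\item[(c)] the infimum $m_\xi(R)$ is attained at a point $y$ with $\beta_\xi(y)=R+L$ and $d(y,\gamma_\xi(R+L))\leq1$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (a) is immediate from \eqref{deff}. In the variables $(\zeta,\tau)$, with $\tau=e^{-R}$, Proposition~\ref{prop:Psi}(b) reads $|\nabla\Psi|\leq-C\partial_\tau\Psi$. Integrating along a straight segment in these variables, we get
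\begin{equation}\label{cone}
\Psi(\xi',R+\rho)\leq\Psi(\xi,R+t)\qquad\text{if}\quad e^{-\rho}\geq e^{-t}+C\varepsilon|\Delta|.
\end{equation}
Given $\theta\perp\xi$ with $|\theta|\leq1$, let $\mu=(1+|\theta|^2-E^{-2})/4$, which lies in $[1/5,1/2]$. By \eqref{Y}, the point $y=Y(\theta,\mu)$ belongs to $\Hn$, $\beta_\xi(y)=R+L$, and
\[
f(y)=\max_{\xi'\in S}\Psi(\xi',R+\rho),\qquad\text{where}\quad e^{-\rho}=1+\theta\cdot\Delta+\mu|\Delta|^2.
\]
For $\theta=0$ and $t=1$, the condition in \eqref{cone} holds for every $\xi'$, as $\varepsilon$ is small. This proves (a).

For (b) take $\theta=\theta_*$. We must show that $\Psi(\xi',R+\rho)\leq\Psi(\xi,R)$ for all $\xi'$. By \eqref{theta}, there is an absolute constant $C_1$ such that this follows from \eqref{cone}, with $t=0$, when $|\Delta|\geq C_1\varepsilon$. When $|\Delta|\leq C_1\varepsilon$, we have $|e^{-\rho}-1|\leq C\varepsilon|\Delta|$. Hence $|\rho|\leq C\varepsilon|\Delta|$ and
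\[
\rho\leq-\theta_*\cdot\Delta-\mu|\Delta|^2+C\varepsilon^2|\Delta|^2.
\]
Proposition~\ref{prop:Psi}(d), the hypothesis of (b) and \eqref{theta} now give
\[
\Psi(\xi',R+\rho)-\Psi(\xi,R)\leq\sigma(\xi,R)\,(-\mu+C\varepsilon^2)\,|\Delta|^2\leq0.
\]

For (c), let $\beta_\xi(y)\geq R+L$ and let $y'$ be the first point of $[p,y]$ at which $\beta_\xi=R+L$. Then $f(y')\leq f(y)$, since $f$ is convex and minimal at $p$. The vector $\grad\beta_\xi(y')$ is outward, so $d(y',\gamma_\xi(R+L))\leq1$ by Lemma~\ref{lem:outward}. The claim follows by compactness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}
\begin{proof}
We take $C_0=L+8$. Suppose first that $A=\{(z_j,v_j)\}$ is finite and contains no zero vector. By Lemma~\ref{lem:base}, after applying an isometry we may assume that all its vectors are outward. Let $f$ be given by \eqref{deff}. Fix $j$, write $\xi=\xi_j$ and $s=s_j$, and omit $\xi$ from $\Psi$, $\sigma$ and $m_\xi$. We claim that the convex function
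\[
\varphi(R)=m(R)-sR
\]
has a minimizer in $[R_j-13,R_j+6]$.

Let $r=R_j+1$, so that $\sigma\geq s$ on $[r,\infty)$. If $\sigma(r+4)\leq2s$, then $m=\Psi$ on $[r,r+1]$ by Lemma~\ref{lem:horoball}(b), and $\varphi(r+1)\geq\varphi(r)$. Otherwise Lemma~\ref{lem:horoball}(a) gives
\[
m(r+5)-m(r+3)\geq\Psi(r+5)-\Psi(r+4)\geq2s,
\]
and $\varphi(r+5)\geq\varphi(r+3)$. In both cases $\varphi$ is nondecreasing on $[R_j+6,\infty)$.

Now let $r=R_j-7$, so that $\sigma\leq s$ on $(-\infty,r]$. If $\sigma(r-4)\geq s/2$, then $m=\Psi$ on $[r-4,r-3]$, and $\varphi(r-3)\leq\varphi(r-4)$. Otherwise
\[
m(r-5)-m(r-6)\leq\Psi(r-4)-\Psi(r-6)\leq s,
\]
and $\varphi(r-5)\leq\varphi(r-6)$. In both cases $\varphi$ is nonincreasing on $(-\infty,R_j-13]$. This proves the claim.

Let $R^*$ be such a minimizer, and let $y$ be the point given by Lemma~\ref{lem:horoball}(c) for $R=R^*$. For every $x\in\Hn$,
\[
f(x)-s(\beta_\xi(x)-L)\geq\varphi(\beta_\xi(x)-L)\geq\varphi(R^*)=f(y)-s(\beta_\xi(y)-L).
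\]
Thus $y$ minimizes $f-s\beta_\xi$. As $f$ is convex, $w=s\grad\beta_\xi(y)$ is a subgradient of $f$ at $y$. By Lemma~\ref{lem:outward},
\[
d(z_j,y)\leq1+|R^*+L-R_j|+1\leq C_0.
\]
The rays $\exp_{z_j}(tv_j)$ and $\exp_y(tw)$ have the same speed and the same point at infinity, so their distance is nonincreasing. This is \eqref{rays}.

Let now $A$ be any nonempty monotone set. Choose a dense sequence $(z_j,v_j)$ in $A$ and a point $o$ different from all the $z_j$. The field $z\mapsto-\exp_z^{-1}o$ is monotone, so we can choose $t_k\downarrow0$ such that the sets
\[
\{(z_j,\ v_j-t_k\exp_{z_j}^{-1}o):j\leq k\}
\]
are monotone and contain no zero vector. Let $f_k$ and $(y_{jk},w_{jk})\in\partial f_k$ be given by the finite case, and add a constant to $f_k$ so that $f_k(y_{1k})=0$. Along a subsequence, $(y_{jk},w_{jk})$ converges to some $(y_j,w_j)$ for every $j$, and $f_k$ $\Gamma$-converges to a lower semicontinuous function $f$. The latter is possible because every sequence of functions on a separable metric space has a $\Gamma$-convergent subsequence \cite[Theorem 8.5]{DalMaso}.

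By definition, $f(x)\leq\liminf f_k(x_k)$ whenever $x_k\to x$, and $f_k(x_k)\to f(x)$ for some such sequence. It follows that $f(y_1)\leq0$ and $f\geq\langle w_1,\exp^{-1}_{y_1}(\cdot)\rangle$, so $f$ is proper. The convexity inequality and the subgradient inequalities also pass to the limit. Hence $f\in\Gamma_0(\Hn)$, $(y_j,w_j)\in\partial f$, and \eqref{rays} holds for $(z_j,v_j)$ and $(y_j,w_j)$. Since $\partial f$ is closed, one more passage to the limit covers all of $A$.
\end{proof}

\section{Equilibrium problem}\label{sec4}
We now apply Theorem~\ref{thm:monotone} to the resolvent \eqref{resolvent}, and then examine what remains true in variable curvature.

Let $\Omega\subset M$ be nonempty, closed and convex. We call $F:\Omega\times\Omega\to\R$ \emph{admissible} if:
\begin{enumerate}
\item[(i)] $F(z,z)=0$ and $F(z,y)+F(y,z)\leq0$ for all $z,y\in\Omega$;
\item[(ii)] each $F(z,\cdot)$ is convex and lower semicontinuous;
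\item[(iii)] each $F(\cdot,y)$ is upper semicontinuous.
\end{enumerate}
A \emph{solution} is a point $p\in\Omega$ with $F(p,\cdot)\geq0$. If there is one, then $F(\cdot,p)\leq0$, so the coercivity assumption of \cite{BCM} holds. By \cite[Theorem 4.2]{BCM}, $J_\lambda^F$ is then single-valued and defined on all of $M$, and its fixed points are the solutions.

\subsection{Resolvents in hyperbolic space}
By (i), the set
\[
A_F=\{(z,v):\ z\in\Omega,\ \ F(z,y)\geq\langle v,\exp_z^{-1}y\rangle\ \text{ for all }y\in\Omega\}
\]
is monotone. The following elementary lemma says that, under (ii), definition \eqref{resolvent} agrees with that of \cite{Colao}. The passage from a bifunction to a vector field is also used in \cite{LWLY}.

\begin{lemma}\label{lem:AF}
For admissible $F$, we have $z\in J_\lambda^F(x)$ if and only if $(z,\lambda^{-1}\exp_z^{-1}x)\in A_F$.
\end{lemma}
\begin{proof}
The function $B=d(z,x)b_{\gamma_{z,x}}$, understood as $0$ if $z=x$, is convex and differentiable. It vanishes at $z$, where its gradient is $-\exp_z^{-1}x$. Thus $B(y)\geq-\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle$, which proves the ``if'' part. Conversely, let $z\in J_\lambda^F(x)$, $y\in\Omega$ and $y_t=\exp_z(t\exp_z^{-1}y)$. By (ii), $\lambda tF(z,y)+B(y_t)\geq0$ for $0<t\leq1$. Divide by $t$ and let $t\to0$.
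\end{proof}

\begin{theorem}\label{thm:resolvent}
Let $M$ have constant curvature $-\kappa<0$ and let $F$ be admissible. There is $f\in\Gamma_0(M)$ such that
\[
d\big(z,\prox_{\lambda f}(x)\big)\leq\frac{2C_0}{\sqrt\kappa}\qquad\text{for all }x\in M,\ \lambda>0\text{ and }z\in J_\lambda^F(x).
\]
\end{theorem}
\begin{proof}
Rescaling the metric changes the parameters of $J_\lambda^F$ and of $\prox_{\lambda f}$ by the same factor, so we may take $\kappa=1$. Apply Theorem~\ref{thm:monotone} to $A_F$. If $z\in J^F_\lambda(x)$, then $x=\exp_z(\lambda v)$ with $(z,v)\in A_F$. Take $(y,w)\in\partial f$ as in \eqref{rays} and put $x'=\exp_y(\lambda w)$. By \eqref{prox}, $\prox_{\lambda f}(x')=y$. Since $\prox_{\lambda f}$ is nonexpansive,
\[
d(z,\prox_{\lambda f}(x))\leq d(z,y)+d(x',x)\leq2C_0.\qedhere
\]
\end{proof}

\begin{remark}
Let $T$ be a firmly nonexpansive map from any subset of $\Hn$ to $\Hn$. This means that the distance between the geodesics from $x$ to $Tx$ and from $y$ to $Ty$, both parametrized by $[0,1]$, is nonincreasing. Differentiating its square at the parameter $1$ shows that $\{(Tx,\exp_{Tx}^{-1}x)\}$ is monotone. The proof above then shows that $T$ is within $2C_0$ of a proximal map.
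\end{remark}

\subsection{Variable curvature}
The construction of Section~\ref{sec3} uses the conformal structure of the sphere at infinity. In pinched curvature, a simpler function built from convex hulls gives a logarithmic error.

We need a theorem of Bowditch \cite[Proposition 2.5.4]{Bowditch}. If the curvature of $M$ lies in $[-b^2,-1]$, there is $B=B(b)$ with the following property: if every segment with ends in $Z\subset M$ stays within distance $2$ of $Z$, then the closed convex hull of $Z$ stays within distance $B$ of $Z$. We also use two standard consequences of comparison with the hyperbolic plane:
\begin{enumerate}
\item[(G1)] each side of a triangle lies within distance $1$ of the union of the other two, and $d(y,[x,p])\leq1$ if $\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle\leq0$;
\item[(G2)] $\cos\angle_y(x,w)\geq1-2e^{d(x,w)-d(y,x)-d(y,w)}$.
\end{enumerate}

\begin{theorem}\label{thm:pinched}
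Let the curvature of $M$ lie in $[-b^2,-1]$, and let $F$ be admissible and have a solution. There is $f\in\Gamma_0(M)$ such that, for all $x\in M$ and $\lambda>0$,
\[
d\big(J_\lambda^F(x),\prox_{\lambda f}(x)\big)\leq\log\big(1+d(x,J_\lambda^F(x))\big)+B(b)+6.
\]
\end{theorem}
\begin{proof}
Let $p$ be a solution. For $s\geq0$, let $Z_s$ be the set of points $z$ with $(z,v)\in A_F$ for some $\|v\|\leq s$, and let $K_s$ be its closed convex hull. These sets increase with $s$ and contain $p$. Hence
\[
f(y)=\int_0^\infty d(y,K_s)\,ds
\]
belongs to $\Gamma_0(M)$ and is minimal at $p$.

We first show that $K_s$ lies within distance $B$ of $Z_s$. Let $z\in Z_s$ and $z_\mu=J^F_\mu(z)$. Monotonicity of $A_F$ gives $d(z,z_\mu)\leq\mu s$ and $\langle\exp_{z_\mu}^{-1}z,\exp^{-1}_{z_\mu}p\rangle\leq0$. So $z_\mu\in Z_s$, $d(z_\mu,[z,p])\leq1$, and $z_\mu\to z$ as $\mu\to0$. The curve $\mu\mapsto z_\mu$ is continuous, by the resolvent identity and nonexpansiveness \cite[Proposition 4.3]{CKK}. By (iii) and Lemma~\ref{lem:AF}, a cluster point $p'$ of this curve as $\mu\to\infty$ is a solution. The fixed point set of $J_1^F$ is convex, so $[p',p]\subset Z_0$. We have found a connected subset of $Z_s$ which contains $z$ and $p$ and lies within distance $1$ of $[z,p]$. Its projection to $[z,p]$ is onto, so $[z,p]$ lies within distance $1$ of $Z_s$. By (G1), Bowditch's theorem applies to $Z_s$.

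Now let $z=J_\lambda^F(x)$, $y=\prox_{\lambda f}(x)$, $D=d(x,z)$ and $\ell=|d(x,y)-D|$. Both $A_F$ and $\partial f$ contain $(p,0)$, so by (G1) the points $y$ and $z$ lie within distance $1$ of $[x,p]$. Thus $d(y,z)\leq\ell+4$, and we may assume that $\ell\geq2$.

Suppose that $d(x,y)=D+\ell$. Since $z\in K_s$ for $s\geq D/\lambda$, we have $\lambda(f(z)-f(y))\leq D\,d(y,z)$. On the other hand, \eqref{prox} and (G2) give
\[
\lambda(f(z)-f(y))\geq(D+\ell)(1-2e^{-2\ell})\,d(y,z).
\]
Hence $e^{2\ell}\leq2(1+D)$, which suffices.

Suppose that $d(x,y)=D-\ell$, so that $D\geq2$. Let $s\leq(D-1)/\lambda$ and $w\in Z_s$, and put $t=D-d(x,w)$. If $t>0$, monotonicity between $z$ and $w$ and (G2) give $D(1-2e^{-2t})\leq D-1$. So in any case $t\leq\frac12\log2D$, and therefore
\[
d(y,K_s)\geq t_0:=\ell-\tfrac12\log2D-B.
\]
We may assume that $t_0>0$. If $w$ now denotes the projection of $y$ onto $K_s$, then (G1) gives $d(y,p)\geq d(y,w)+d(w,p)-2$. By (G2), as we leave $y$ towards $p$ at unit speed, $d(\cdot,K_s)$ decreases at a rate of at least $1-2e^{2-2t_0}$. For larger $s$ it does not increase, by convexity. By \eqref{prox}, $f$ decreases at a rate of at most $(D-\ell)/\lambda$. Thus
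\[
(D-1)(1-2e^{2-2t_0})\leq D-2.
\]
It follows that $t_0\leq1+\frac12\log2D$, that is, $\ell\leq\log2D+B+1$.
\end{proof}

Conversely, every triangle that is not thin produces a resolvent that is not proximal.

\begin{proposition}\label{prop:lower}
Let $M$ be any Hadamard manifold. Consider a triangle with vertices $p,a_1,a_2$ and perimeter $P$, such that some point of $[a_1,a_2]$ is at distance at least $\delta>0$ from the other two sides. Let $\lambda=\delta^2/(8P^2)$. There is an admissible $F$ on $\Omega=M$, with solution $p$, such that every $f\in\Gamma_0(M)$ satisfies
\[
d\big(J^F_\lambda(x),\prox_{\lambda f}(x)\big)\geq\frac{\delta^4}{8P^3}
\]
at some point $x$ with $d(x,J_\lambda^F(x))\leq P$.
\end{proposition}
\begin{proof}
The functions $g_i=d(\cdot,[p,a_i])$ are convex, nonnegative and $1$-Lipschitz. Put
\[
F(z,y)=\big(g_1(z)+2g_2(z)\big)\big(g_1(y)-g_1(z)\big)+g_2(z)\big(g_2(y)-g_2(z)\big).
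\]
Then $F(z,y)+F(y,z)=-\big((g_1+g_2)(y)-(g_1+g_2)(z)\big)^2$ and $F(p,\cdot)=0$. So $F$ is admissible and $p$ is a solution.

Let $x(t)$ run once through $p,a_1,a_2,p$ at unit speed. The closed curve $z(t)=J_\lambda^F(x(t))$ is $1$-Lipschitz and $d(z,p)\leq P/2$. Thus $F(z,\cdot)$ is $2P$-Lipschitz, and Lemma~\ref{lem:AF} gives $d(x,z)\leq2\lambda P\leq P$.

Along $x$, the form $g_2\,dg_1$ vanishes on the two sides through $p$. From $a_1$ to $a_2$, the function $g_1$ is nondecreasing and $g_2$ is nonincreasing, so $\oint_xg_2\,dg_1\geq\delta^2$. After an integration by parts, the integrals of $g_2\,dg_1$ along $x$ and along $z$ are seen to differ by at most $4\lambda P^2=\delta^2/2$.

Applying Lemma~\ref{lem:AF} with $y=z(t\pm h)$ and letting $h\to0$, we find, for almost every $t$,
\[
\langle\exp_z^{-1}x,\dot z\rangle=\lambda\big((g_1+2g_2)\dot g_1+g_2\dot g_2\big),\qquad g_i=g_i(z(t)).
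\]
Since the derivative of $d(x,z)^2$ has integral zero,
\[
-\int_0^P\langle\exp_x^{-1}z,\dot x\rangle\,dt=\int_0^P\langle\exp_z^{-1}x,\dot z\rangle\,dt=2\lambda\oint_zg_2\,dg_1\geq\lambda\delta^2.
\]
If $z$ is replaced by $\prox_{\lambda f}(x)$, the integral on the left vanishes. Indeed, $-\langle\exp_x^{-1}\prox_{\lambda f}(x),\dot x\rangle$ is almost everywhere the derivative of the Lipschitz function $\min_y\big(\lambda f(y)+\frac12d(x(t),y)^2\big)$. As $\exp_x^{-1}$ is $1$-Lipschitz, $d(z,\prox_{\lambda f}(x))\geq\lambda\delta^2/P$ for some $t$.
\end{proof}

\begin{corollary}\label{cor:converse}
\begin{itemize}
\item[(a)] There is an absolute $c>0$ such that Theorem~\ref{thm:resolvent} fails, for every $\kappa$ and every $n\geq2$, with $c/\sqrt\kappa$ in place of $2C_0/\sqrt\kappa$.
\item[(b)] Let $\omega$ be nondecreasing, with $\omega(D)/D\to0$ as $D\to\infty$. Suppose that every admissible $F$ with a solution admits $f\in\Gamma_0(M)$ such that $d(J^F_\lambda(x),\prox_{\lambda f}(x))\leq\omega(d(x,J_\lambda^F(x)))$ for all $x$ and $\lambda$. Then $M$ is Gromov hyperbolic.
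\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply Proposition~\ref{prop:lower} to an equilateral triangle of side $1/\sqrt\kappa$. In (b), the proposition gives $(\delta/P)^4\leq8\omega(P)/P$ for every triangle, so $\delta/P\to0$ uniformly as $P\to\infty$. By a theorem of Gromov (see \cite{FS}), there is $\epsilon_0>0$ such that a geodesic space is hyperbolic if all its triangles of sufficiently large perimeter $P$ are $\epsilon_0P$-thin.
\end{proof}

\begin{remark}
Among symmetric spaces of noncompact type, Theorem~\ref{thm:pinched} and Corollary~\ref{cor:converse} show that a sublinear bound exists exactly in rank one. We do not know whether the logarithm in Theorem~\ref{thm:pinched} can be removed when the curvature is not constant.
\end{remark}

\end{document}
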